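\documentclass[letterpaper,10pt,journal,final]{IEEEtran}

\usepackage{amssymb,amsmath,amsfonts,cite}
\def\qedp{\hspace*{\fill}~{\tiny $\blacksquare$}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cI}{\mathcal I}
\DeclareMathOperator{\hgt}{ht}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\acc}{acc}
\DeclareMathOperator{\cost}{cost}

\title{\LARGE \bf Linear time-varying controllers under homomorphic encryption: A re-encryption free conversion and its cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show how to run a linear dynamic controller over additively homomorphic encryption for unlimited time, without re-encryption or bootstrapping, when its real matrices vary arbitrarily and reach the server in plaintext one step at a time. A controller of order $n$ is converted online into an integer system of order $2n$, with any prescribed relative error $\eps$ per step. Suppose that the original loop is uniformly exponentially stable, with known bounds on its matrices, initial state and exogenous signals. Then a fixed modulus suffices, the encrypted loop follows the original one as closely as desired, and it converges exponentially if the exogenous signals do. We also prove lower bounds for deterministic conversions. Among those that do not exploit wrap-around, the order $2n$ is the least possible for small $\eps$, and our memory of $O(n^2\log(1/\eps))$ bits is optimal up to a constant factor as $\eps\to0$ with the orders fixed. In the same limit, wrap-around and arbitrary memoryless decoding save at most a factor $O(\log n)$. With re-encryption, $O(n\log(1/\eps))$ bits are enough.
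\end{abstract}

\section{Introduction}

When a feedback law is evaluated on a remote server, the measurements and control inputs are exposed to whoever operates it. Homomorphic encryption (HE) removes this exposure by letting the server compute on ciphertexts. It was introduced to control in \cite{kogiso} and is surveyed in \cite{survey,schlor}.

Additive HE supports sums and products with integers, but it does not support rounding. An encrypted state that is repeatedly multiplied by a non-integer matrix gains digits at every step, and eventually overflows \cite{cheon}. One remedy is re-encryption, in which the actuator decrypts the state \cite{kogiso} or the control input \cite{kimtac}, rounds it, and returns a fresh ciphertext. Another is bootstrapping \cite{kim2016,jung}. The former needs a return link and the latter is computationally expensive. Periodic resets \cite{murguia} and finite impulse response (FIR) filters \cite{fir} need neither, but they approximate only controllers that forget their past.

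Several works convert a pre-given controller so that re-encryption becomes unnecessary. In \cite{kim2021}, the stable part is replaced by an FIR filter and the unstable poles are approximated by algebraic integers. In \cite{tavazoei,lee}, an integer state matrix is obtained by increasing the order. Feng, Ma, Kim and Xu \cite{feng}, building on \cite{kimcdc}, observe that the zooming-in factor of a dynamic quantizer \cite{brockett} can absorb the denominators of a rational state matrix. This works directly if the closed loop converges fast enough. Otherwise they add an observer, let the sensor decrypt a prediction, and let the actuator run recursions built from the process and controller matrices. All these conversions start from one fixed state matrix and use its spectrum or its denominators.

Many linear controllers have no fixed state matrix. Examples are gain-scheduled and switched controllers, and Kalman filters subject to packet losses. Even their next matrix is usually unknown. This raises two questions. Can every linear controller be encrypted without re-encryption, even if its matrices are revealed online? If so, what is the price of giving up re-encryption?

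This paper answers the first question affirmatively, for matrices that the server knows in plaintext, and bounds the price from both sides. We take from \cite{feng} the idea that a time-varying scale can absorb non-integer dynamics. However, we give each state its own scale, and we let that scale zoom out as well as in. A preliminary result does this for a scalar system with two ciphertexts. Perron's triangularization \cite{perron}, in the discrete form used for Lyapunov exponents \cite{dieci}, then turns any controller into a cascade of scalar systems. The results are as follows.
\begin{itemize}
\item[1)] Every controller of order $n$ is converted online into an integer system of order $2n$ with relative error $\eps$ per step. No condition is imposed on its matrices (Theorem~\ref{thm1}).
\item[2)] In a uniformly exponentially stable loop with known bounds, a fixed modulus suffices for all time. The sensor only quantizes and encrypts, and the actuator only decrypts and rescales (Theorem~\ref{thm2}).
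\item[3)] For small $\eps$, no deterministic online conversion that is correct over the integers has order below $2n$, however long its words are (Theorem~\ref{thm3}).
\item[4)] As $\eps\to0$ with the orders fixed, such conversions need $\Omega(n^2\log(1/\eps))$ bits of encrypted state, which our design attains. If wrap-around and any memoryless decoder are allowed, the bound weakens by only a factor $O(\log n)$ (Theorem~\ref{thm4}).
\end{itemize}
With re-encryption, the memory is linear in $n$. To our knowledge, this is the first re-encryption free conversion of general time-varying controllers, and the first memory separation of this kind.

Section II formulates the problem. Section III gives the preliminary result and the design, and Section IV proves the lower bounds. Section V contains a numerical example and Section VI concludes.

\textbf{Notation.} We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ for the $2$-, $1$- and $\infty$-norms and the norms they induce, and $e_i$ for the $i$th unit vector. Entrywise rounding to a nearest integer is $\lfloor\cdot\rceil$. The integers modulo $q$ form $\Z_q$, and $[\cdot]_q$ selects entrywise the representative in $[-q/2,q/2)$.

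\section{Framework}

\subsection{Preliminaries of additively homomorphic encryption}

We use a cryptosystem with message space $\Z_q$ and maps $\mathbf{Enc}$ and $\mathbf{Dec}$, applied entrywise, with $\mathbf{Dec}(\mathbf{Enc}(v))=v$. It has operations $\oplus$ and $\cdot$ that need no secret key and satisfy
\begin{align*}
\mathbf{Dec}(\mathbf c_1\oplus\mathbf c_2)&=\mathbf{Dec}(\mathbf c_1)+\mathbf{Dec}(\mathbf c_2)\bmod q,\\
\mathbf{Dec}(M\cdot\mathbf c_1)&=M\,\mathbf{Dec}(\mathbf c_1)\bmod q
\end{align*}
for every integer matrix $M$. The Paillier scheme \cite{paillier} is an example. A state of $m$ ciphertexts is counted as $m\log_2q$ bits.

\subsection{Problem formulation}

The process is
\begin{subequations}\label{process}
\begin{align}
x_p(t+1)&=A(t)x_p(t)+B(t)u(t)+d(t)\\
y(t)&=C(t)x_p(t)+r(t),
\end{align}
\end{subequations}
where $u\in\R^{n_u}$, $y\in\R^{n_y}$, $d$ is a disturbance, and $r$ collects measurement noise and references. The pre-given controller is
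\begin{subequations}\label{controller}
\begin{align}
x(t+1)&=F(t)x(t)+G(t)y(t),\quad x(0)=0\in\R^n\\
u(t)&=H(t)x(t)+J(t)y(t).
\end{align}
\end{subequations}
We call the sequence of real matrices $\Sigma(t):=(F,G,H,J)(t)$ the \emph{schedule}. The server learns $\Sigma(t)$ at time $t$, in plaintext, and its plaintext computations are taken to be exact.

An implementation of (\ref{controller}) with output $\hat u$ is judged by the perturbations that it injects into (\ref{controller}), as in \cite{kimtac}. This criterion is meaningful also for unstable controllers. For a sequence $\hat x(t)\in\R^n$ with $\hat x(0)=0$, let
\begin{align*}
\delta_x(t)&:=\hat x(t+1)-F(t)\hat x(t)-G(t)y(t)\\
\delta_u(t)&:=\hat u(t)-H(t)\hat x(t)-J(t)y(t)\\
\mu(t)&:=\max_{s\le t}\max\{\|\hat x(s)\|,\|y(s)\|\}.
\end{align*}

\begin{definition}\label{def1}
An \emph{integer conversion} of order $m$, scale $L\ge1$ and accuracy $\eps$ is a deterministic rule that maps $\Sigma(0),\dots,\Sigma(t)$ to the integer matrices of a system
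\begin{subequations}\label{integer}
\begin{align}
z(t+1)&=\bar F(t)z(t)+\bar G(t)y(t),\quad z(0)=0\in\R^m\label{integer a}\\
\hat u(t)&=\big(\bar H(t)z(t)+\bar J(t)y(t)\big)/L,
\end{align}
\end{subequations}
such that for every schedule and every real input $y$ there is a sequence $\hat x$ with
\begin{align}\label{accuracy}
\|\delta_x(t)\|\le\eps\mu(t),\quad\|\delta_u(t)\|\le\eps\mu(t)\quad\text{for all }t.
\end{align}
\end{definition}

For integer inputs, (\ref{integer}) can be run on ciphertexts. Its output is recovered if $q>2L\|\hat u(t)\|_\infty$, so $L$ determines the word length. It is essential that $L$ does not depend on $t$.

\textbf{Control objectives:}
\begin{itemize}
\item[1)] Construct an integer conversion for every $\eps>0$.
\item[2)] Show that the encrypted loop follows (\ref{process})--(\ref{controller}) for all time, with a finite modulus and a finite quantization range.
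\item[3)] Determine how large $m$, $L$ and $q$ have to be.
\end{itemize}

\section{Controller design}

We treat scalar systems first and then the general case.

\subsection{A preliminary result}

Fix an integer $P\ge4$ and a real $\underline\sigma>0$. We represent a scalar by two digits $z=[a\;\;b]^T$ and a public scale:
\begin{align}\label{digits}
\xi(t):=\sigma(t)\big(a(t)+b(t)/P\big),\quad\sigma(t)\in[\underline\sigma,P\underline\sigma).
\end{align}
The digits may exceed $P$, because carries cannot be computed on ciphertexts. Multiplication by $f(t)\ge0$ is applied to the scale. Starting from $\sigma(0)=\underline\sigma$, define $k(t)\in\Z$ and $\sigma(t+1)\in[\underline\sigma,P\underline\sigma)$ by
\begin{align}\label{scale}
f(t)\sigma(t)=P^{k(t)}\sigma(t+1).
\end{align}
If $f(t)=0$, let $k(t)=-\infty$ and $\sigma(t+1)=\underline\sigma$. The remaining factor $P^{k(t)}$ shifts the digits:
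\begin{align}\label{cell}
z(t+1)=\Pi_{k(t)}z(t)+e_1v(t),\quad z(0)=0.
\end{align}
Here $v(t)$ is an input, $\Pi_0:=I_2$, $\Pi_k:=0$ for $k\le-2$, and
\begin{align*}
\Pi_k:=\begin{bmatrix}P^k&P^{k-1}\\0&0\end{bmatrix}\ (k\ge1),\qquad
\Pi_{-1}:=\begin{bmatrix}0&0\\1&0\end{bmatrix}.
\end{align*}
Zooming in ($k\ge1$) merges the two digits. Zooming out ($k=-1$) discards the second digit and moves the first one down. Although no carry is ever made, the discarded digit is always negligible.

\begin{lemma}\label{lem1}
Let $\bar\xi(t):=\max_{s\le t}|\xi(s)|$. For all sequences $f(t)\ge0$ and $v(t)\in\R$,
\begin{align}
\|z(t)\|_\infty&\le\frac{4\bar\xi(t)}{3\underline\sigma},\label{digit bound}\\
|\xi(t+1)-f(t)\xi(t)-\sigma(t+1)v(t)|&\le\frac{4\bar\xi(t)}{3P}.\label{cell error}
\end{align}
\end{lemma}

\textbf{Proof.} Inequality (\ref{digit bound}) holds at $t=0$. Suppose it holds at $t$. Since $b(t+1)\in\{0,a(t),b(t)\}$, the second digit satisfies it at $t+1$. By (\ref{digits}) and $P\ge4$,
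\begin{align*}
|a(t+1)|\le\frac{|\xi(t+1)|}{\underline\sigma}+\frac{|b(t+1)|}{P}\le\frac{4\bar\xi(t+1)}{3\underline\sigma}.
\end{align*}
The left side of (\ref{cell error}) vanishes if $k(t)\ge0$. If $k(t)=-1$, it equals $\sigma(t+1)|b(t)|/P^2\le\underline\sigma|b(t)|/P$, and (\ref{digit bound}) applies. If $k(t)\le-2$, it equals $f(t)|\xi(t)|$, and $f(t)<1/P$ by (\ref{scale}). \qedp

\subsection{Main result}

Let $Q(0)=I_n$. On receiving $F(t)$, the server factorizes
\begin{align}\label{QR}
F(t)Q(t)=Q(t+1)R(t),
\end{align}
where $Q(t+1)$ is orthogonal and $R(t)$ is lower triangular with nonnegative diagonal. This is a QR factorization with the indices reversed, so it exists also when $F(t)$ is singular. In the coordinates $Q(t)^Tx(t)$, the state matrix of (\ref{controller}) is $R(t)$.

Coordinate $i$ is stored as in (\ref{digits}), with digits $z_i$, scale $\sigma_i$ and value $\xi_i$. We use (\ref{scale}) with
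\begin{align*}
\underline\sigma=P^{-2i},\qquad f(t)=R_{ii}(t),
\end{align*}
and denote the resulting shifts by $k_i(t)$. For $i=1,\dots,n+1$, let $\zeta_i$ be the vector that stacks $y,z_1,\dots,z_{i-1}$. Define the real vector $g_i(t)$ by the identity of linear forms
\begin{align}\label{gi}
g_i(t)^T\zeta_i=e_i^TQ(t+1)^TG(t)y+\sum_{j<i}R_{ij}(t)\xi_j,
\end{align}
where $\xi_j=\sigma_j(t)[1\;\;1/P]z_j$. The converted controller is
\begin{subequations}\label{design}
\begin{align}
z_i(t+1)&=\Pi_{k_i(t)}z_i(t)+e_1\Big\lfloor\frac{g_i(t)}{\sigma_i(t+1)}\Big\rceil^T\zeta_i(t)\label{design a}\\
L\hat u(t)&=\lfloor LH(t)Q(t)S(t)\rceil z(t)+\lfloor LJ(t)\rceil y(t).\label{design b}
\end{align}
\end{subequations}
Here $z$ stacks $z_1,\dots,z_n$, $z(0)=0$, and $S(t)\in\R^{n\times2n}$ is block diagonal with blocks $\sigma_i(t)[1\;\;1/P]$. All coefficients on the right of (\ref{design}) are integers determined by $\Sigma(0),\dots,\Sigma(t)$.

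\begin{theorem}\label{thm1}
Let $0<\eps\le1$, and take an integer
\begin{align*}
P\ge4\sqrt{n_y\max\{n,n_u\}}\big/\eps.
\end{align*}
Then (\ref{design}) with $L=P^{2n+1}$ is an integer conversion of order $2n$ and accuracy $\eps$.
\end{theorem}

\textbf{Proof.} Let $\xi(t):=S(t)z(t)$ and $\hat x(t):=Q(t)\xi(t)$. Since $Q$ is orthogonal, $|\xi_j(s)|\le\mu(t)$ for all $j$ and all $s\le t$. By (\ref{digit bound}), $\|z_j(t)\|_1\le\frac83P^{2j}\mu(t)$. Since $\sum_{j<i}P^{2j}\le\frac{16}{15}P^{2i-2}$, we get
\begin{align}\label{zeta}
\|\zeta_i(t)\|_1&\le\big(\sqrt{n_y}+3P^{2i-2}\big)\mu(t)\nonumber\\
&\le4\sqrt{n_y}\,P^{2i-2}\mu(t).
\end{align}
By (\ref{QR}) and (\ref{gi}), the $i$th entry of $Q(t+1)^T\delta_x(t)$ is
\begin{align*}
\xi_i(t+1)-R_{ii}(t)\xi_i(t)-g_i(t)^T\zeta_i(t).
\end{align*}
It is the sum of the error in (\ref{cell error}) and the error of rounding in (\ref{design a}). Using $\sigma_i<P^{1-2i}$ and (\ref{zeta}), its absolute value is at most
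\begin{align*}
\frac{4\mu(t)}{3P}+\frac{\sigma_i(t+1)}2\|\zeta_i(t)\|_1\le\frac{4\sqrt{n_y}}P\mu(t).
\end{align*}
Hence $\|\delta_x(t)\|\le\eps\mu(t)$. By (\ref{design b}) and (\ref{zeta}), each entry of $\delta_u(t)$ is at most $\|\zeta_{n+1}(t)\|_1/(2L)\le2\sqrt{n_y}\mu(t)/P$ in absolute value. Hence $\|\delta_u(t)\|\le\eps\mu(t)$. \qedp

We now close the loop. Let
\begin{align*}
A_{\rm cl}(t):=\begin{bmatrix}A+BJC&BH\\GC&F\end{bmatrix}(t).
\end{align*}

\begin{assumption}\label{ass1}
There are $\kappa\ge1$ and $\rho\in(0,1)$ such that $B(t)$, $C(t)$, $G(t)$, $H(t)$ and $J(t)$ have norm at most $\kappa$, and $\|A_{\rm cl}(t-1)\cdots A_{\rm cl}(s)\|\le\kappa\rho^{t-s}$ for all $t>s\ge0$.
\end{assumption}

The quantization step is $l(t)=l(0)\omega^t$. The server applies Theorem~\ref{thm1} to the schedule $(F/\omega,G/\omega,H,J)$ and obtains integer matrices $\bar F,\bar G,\bar H,\bar J$. Signals of the encrypted loop carry a superscript $a$. The sensor, server and actuator run
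\begin{subequations}\label{encrypted}
\begin{align}
\mathbf y(t)&=\mathbf{Enc}(\bar y(t)\bmod q),\ \ \bar y(t)=\Big\lfloor\frac{y^a(t)}{l(t)}\Big\rceil\\
\mathbf z(t+1)&=\bar F(t)\cdot\mathbf z(t)\oplus\bar G(t)\cdot\mathbf y(t)\\
\mathbf u(t)&=\bar H(t)\cdot\mathbf z(t)\oplus\bar J(t)\cdot\mathbf y(t)\\
u^a(t)&=l(t)\,[\mathbf{Dec}(\mathbf u(t))]_q/L
\end{align}
\end{subequations}
with $\mathbf z(0)=\mathbf{Enc}(0)$. We compare this loop with (\ref{process})--(\ref{controller}) for the same matrices, initial state and exogenous signals.

\begin{theorem}\label{thm2}
Let Assumption~\ref{ass1} hold, let $\omega\in(\rho,1]$ and $D>0$, and suppose that $\|x_p(0)\|\le D$ and $\|d(t)\|,\|r(t)\|\le D\omega^t$. There is $K\ge1$, depending only on $\kappa,\rho,\omega,n_y$, with the following property. If
\begin{align*}
\eps\le1/K,\qquad l(0)=\eps D,\qquad q>2KL/\eps,
\end{align*}
then for all $t\ge0$:
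\begin{itemize}
\item[1)] The output does not overflow, and $\|\bar y(t)\|\le K/\eps$. Thus a quantizer with this range is never saturated.
\item[2)] $\|x_p^a(t)-x_p(t)\|+\|u^a(t)-u(t)\|\le K\eps D\omega^t$.
\end{itemize}
In particular, if $\omega<1$, then $x_p^a(t)$ and $u^a(t)-u(t)$ converge to zero exponentially.
\end{theorem}

\textbf{Proof.} By scaling, let $D=1$. The constants $K_i$ below depend only on $\kappa,\rho,\omega,n_y$.

\textbf{Step 1.} Consider first the loop without encryption and modulus, in which (\ref{design}) is driven by $\bar y$ and $u^a=l\hat u$. Let $\hat x,\delta_x,\delta_u,\mu$ refer to the scaled schedule and the input $\bar y$. Then $x^a:=l\hat x$ satisfies
\begin{align*}
x^a(t+1)&=F(t)x^a(t)+G(t)l(t)\bar y(t)+\omega l(t)\delta_x(t)\\
u^a(t)&=H(t)x^a(t)+J(t)l(t)\bar y(t)+l(t)\delta_u(t).
\end{align*}
Let $\chi:=(x_p,x)$, $\chi^a:=(x_p^a,x^a)$ and
\begin{align*}
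E(t):=\max_{s\le t}\omega^{-s}\|\chi^a(s)-\chi(s)\|.
\end{align*}
Assumption~\ref{ass1} and $\omega>\rho$ give $\|\chi(t)\|\le K_1\omega^t$. Since $l(t)=\eps\omega^t$, it follows that
\begin{align}\label{mu bound}
\eps\mu(t)\le K_2(1+E(t)).
\end{align}
By (\ref{accuracy}), each of $l\bar y-y^a$, $l\delta_x$ and $l\delta_u$ then has norm at most $K_3\eps\omega^t(1+E(t))$ at time $t$. The difference $\chi^a-\chi$ starts at zero, has state matrix $A_{\rm cl}(t)$, and is driven by these three terms through bounded matrices. Because $\sum_{s\le t}\rho^{t-s}\omega^s\le\omega^{t+1}/(\omega-\rho)$, variation of constants yields
\begin{align*}
E(t+1)\le K_4\eps(1+E(t)).
\end{align*}
If $K_4\eps\le1/2$, induction gives $E(t)\le2K_4\eps\le1$. For a suitable $K$, this proves 2), and (\ref{mu bound}) gives $\|\bar y(t)\|\le K/\eps$ and $\|\hat u(t)\|\le(2\kappa+1)\mu(t)\le K/\eps$.

\textbf{Step 2.} Suppose that (\ref{encrypted}) has applied the same inputs as the loop of Step 1 before time $t$. Then both loops have the same $\bar y(0),\dots,\bar y(t)$, so $\mathbf{Dec}(\mathbf u(t))=L\hat u(t)\bmod q$. As $\|L\hat u(t)\|<q/2$, they apply the same input at time $t$. By induction the two loops coincide. \qedp

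\begin{remark}
In the preliminary result of \cite{feng}, one factor $\omega$ must both exceed the closed-loop rate and clear the denominators of $F$. Here the second task passes to the scales $\sigma_i$, which the sensor and the actuator never use. For this reason any $\omega\in(\rho,1]$ and any real matrices are admissible. With $\omega=1$, Theorem~\ref{thm2} covers persistent disturbances and references. The error is then arbitrarily small but need not vanish, whereas \cite{feng} obtains a vanishing error for a constant reference in a time-invariant loop without disturbances.
\end{remark}

\begin{remark}
The server receives only ciphertexts and the schedule, and the operations it performs depend on the schedule alone. The schedule itself is not hidden.
\end{remark}

\section{Lower bounds}

We call a schedule \emph{bounded} if all its entries lie in $[-3,3]$. The proofs below use only bounded schedules with $J=0$, and only the first input and the first output. We may therefore take $n_y=n_u=1$.

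\subsection{Order of the converted controller}

\begin{theorem}\label{thm3}
For every $n\ge1$ there is $\eps_n>0$ such that every integer conversion with accuracy $\eps\le\eps_n$ has order $m\ge2n$, whatever its scale $L$. This holds even if (\ref{accuracy}) is required only for bounded schedules.
\end{theorem}

\textbf{Proof.} Suppose $m<2n$. We build a schedule under which the response to the first inputs stays nonsingular while its determinant tends to zero. Constants in $O(\cdot)$ depend only on $n$.

\textbf{Step 1.} The schedule consists of rounds $k=0,1,\dots$. Round $k$ has
\begin{itemize}
\item $n$ read steps with $(F,G,H)=(I,0,e_i^T)$, $i=1,\dots,n$,
\item one step with $(F,G,H)=(F_k,0,0)$, where $\|F_k\|_\infty\le3$,
\item $n$ write steps with $(F,G,H)=(I,e_i,0)$, $i=1,\dots,n$.
\end{itemize}
The input is zero except in the write steps, where it lists the entries of $v_k\in\R^n$. Let $u_k\in\R^n$ list the outputs of the read steps, and let $z_k$ be the state of (\ref{integer}) at the start of the round. Then
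\begin{align*}
z_{k+1}=M_kz_k+N_kv_k,\qquad Lu_k=T_kz_k
\end{align*}
with integer matrices. Here $T_k$ depends only on $F_0,\dots,F_{k-1}$, and $M_k,N_k$ only on $F_0,\dots,F_k$. Let $\nu_k$ be the largest of $\|u_j\|_\infty$ and $\|v_j\|_\infty$ over $j\le k$. We claim that, for small $\eps$,
\begin{align}\label{round}
\|u_{k+1}-F_ku_k-v_k\|_\infty=O(\eps\nu_k).
\end{align}
Let $\bar\mu$ be the value of $\mu$ at the last read step of round $k+1$. By (\ref{accuracy}), $\hat x=u_j+O(\eps\bar\mu)$ during the read steps of round $j\le k+1$. For $j\le k$, the next $O(n)$ steps start from this value. Up to $O(\eps\bar\mu)$, they take $\hat x$ from $u_j$ to $F_ju_j$ and then, one entry at a time, to $F_ju_j+v_j$, where it stays during the read steps of round $j+1$. Hence the left side of (\ref{round}) is $O(\eps\bar\mu)$, and $\bar\mu=O(\nu_k)+O(\eps\bar\mu)$. This proves the claim.

\textbf{Step 2.} For each $k\ge1$ we construct $F_0,\dots,F_{k-1}$ and $n$ input sequences $(v_0,\dots,v_{k-1})$. Let $Z_k$ and $U_k$ have the resulting vectors $z_k$ and $u_k$ as columns. We require that
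\begin{itemize}
\item[(a)] all these inputs, and their outputs $u_0,\dots,u_k$, have $\infty$-norm at most $3$;
\item[(b)] $U_k$ is invertible and $\|U_k^{-1}\|_\infty\le3$;
\item[(c)] $Z_k=M_{k-1}\cdots M_1N_0\Gamma_k$ with $\det\Gamma_k=2^{k-1}$.
\end{itemize}
For $k=1$, take $F_0=0$ and $v_0=e_1,\dots,e_n$. Then $\Gamma_1=I$, and $U_1=I+O(\eps)$ by (\ref{round}).

Given (a)--(c), choose $F_k=U_k^{-1}$ and extend each sequence by $v_k=0$. The next states are the columns of $M_kZ_k$. By (\ref{round}) and (a), their output matrix is $U'=I+O(\eps)$. Since $m<2n$, there is $(c,v)\ne0$ with
\begin{align*}
M_kZ_kc=N_kv.
\end{align*}
The sequence $(0,\dots,0,v)$ therefore has outputs $u_0=\dots=u_k=0$ and $u_{k+1}=U'c$. By (\ref{round}), $\|U'c-v\|_\infty=O(\eps\|v\|_\infty)$, so $c\ne0$. Scale $(c,v)$ so that $c_j=\|c\|_\infty=2$ for some $j$. Then $v$ and $U'c$ have $\infty$-norm $2+O(\eps)$.

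Replace the $j$th sequence by $(0,\dots,0,v)$, and let $\Omega$ be the identity matrix with column $j$ replaced by $c$. Then
\begin{align*}
Z_{k+1}=M_kZ_k\Omega,\qquad U_{k+1}=U'\Omega,
\end{align*}
with $\det\Omega=2$ and $\|\Omega^{-1}\|_\infty\le2$. Thus (a)--(c) hold for $k+1$, provided that $\eps$ is below a threshold depending only on $n$.

\textbf{Step 3.} By (b) and (c), $LU_k\Gamma_k^{-1}=T_kM_{k-1}\cdots M_1N_0$ is a nonsingular integer matrix. With (a), this gives $1\le L^n(3n)^n2^{1-k}$ for all $k$, a contradiction. \qedp

\subsection{Size of the modulus}

A design could exploit wrap-around on purpose, for instance by packing several numbers into one message. The next definition allows any such use of additive HE.

\begin{definition}\label{def2}
A \emph{modular conversion} of order $m$, modulus $q$ and accuracy $\eps$ updates $z(t)\in\Z_q^m$ by (\ref{integer a}) modulo $q$, with integer matrices determined by $\Sigma(0),\dots,\Sigma(t)$. Its output $\hat u(t)$ is an arbitrary function of $z(t)$, $y(t)$ and $\Sigma(0),\dots,\Sigma(t)$. For every bounded schedule and every integer input, there must be a sequence $\hat x$ with $\|\delta_x(t)\|,\|\delta_u(t)\|\le1$ whenever $\mu(t)\le1/\eps$.
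\end{definition}

An integer conversion yields a modular one with $q=O(L/\eps)$. As $\eps\to0$, Theorem~\ref{thm1} therefore achieves
\begin{subequations}\label{upper}
\begin{align}
m\log L&=(4n^2+2n+o(1))\log(1/\eps)\\
m\log q&=(4n^2+4n+o(1))\log(1/\eps).
\end{align}
\end{subequations}

\begin{theorem}\label{thm4}
Fix $n\ge2$ and let $\eps\to0$.
\begin{itemize}
\item[1)] For each fixed $m$, integer conversions of order $m$ and accuracy $\eps$ satisfy
\begin{align*}
m\log L\ge\big(\lfloor n^2/4\rfloor-o(1)\big)\log(1/\eps).
\end{align*}
\item[2)] Modular conversions of accuracy $\eps$ and any order satisfy $m\log q\ge(c_n-o(1))\log(1/\eps)$, where
\begin{align*}
c_n:=\frac{\lfloor n/2\rfloor}{n^{4/n}-1}\sim\frac{n^2}{8\ln n}\quad(n\to\infty).
\end{align*}
\end{itemize}
\end{theorem}

The proof uses a random schedule that computes nested weighted sums, in which each weight is revealed only after the sum that it multiplies has been formed. We first set up this schedule and the tools for analyzing it.

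\textbf{Blocks.} A \emph{block of depth $0$} is one step with $F=I$ and $G=e_1$. A \emph{block of depth $k\ge1$} has $b_k$ rounds. Each round is a block of depth $k-1$ followed by one step, with $G=0$ and zero input, that performs
\begin{align*}
x_{k+1}\leftarrow x_{k+1}+\theta x_k,\qquad x_k\leftarrow0
\end{align*}
and keeps the other coordinates. Throughout, $H=0$. The weights $\theta$ are independent and uniform on the multiples of $2^{-\lceil1/\eps\rceil}$ in $[1/2,1]$.

Let $v\in\R^N$, $N=b_1\cdots b_k$, list the inputs of the depth-$0$ steps. If $x_1,\dots,x_{k+1}$ start at zero, the block ends with $x_1=\dots=x_k=0$ and $x_{k+1}=\phi^Tv$. Here $\phi=1$ at depth $0$. At depth $k$, $\phi$ stacks the vectors $\theta_i\phi_i$, where $\theta_i$ is the last weight of round $i$ and $\phi_i$ belongs to its sub-block. Thus $2^{-k}\le\|\phi\|\le\sqrt N$.

The numbers $b_i$ will not depend on $\eps$. We write $\lesssim$ and $O(\cdot)$ for bounds whose constants depend only on $n$ and the $b_i$, and we put $\lg X:=\log X/\log(1/\eps)$.

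\textbf{Lattices.} A subspace $W\subseteq\R^{\cI}$ is \emph{rational} if it is spanned by $W_\Z:=W\cap\Z^{\cI}$. Its \emph{height} $\hgt W\ge1$ is the covolume $\det W_\Z$, with $\hgt\{0\}=1$. We denote by $W[X]$ the span of the vectors in $W_\Z$ of norm less than $X$, and by $W|_{\cA}$ the image of $W$ under restriction to the coordinates $\cA\subseteq\cI$. Let $\Gamma\subset\R^N$ be a lattice with successive minima $\lambda_1\le\lambda_2\le\cdots$, attained by independent vectors $w_i$. We use four standard facts \cite{cassels,schmidt}.

(F1) $\det\Gamma\le\prod_i\lambda_i\lesssim\det\Gamma$ (Minkowski's second theorem).

(F2) $\Gamma$ has a basis $u_i$ with $\|u_i\|\le N\lambda_i$ such that $u_1,\dots,u_i$ and $w_1,\dots,w_i$ have the same span for each $i$. Its dual basis satisfies $\|u_i^*\|\lesssim1/\lambda_i$. To see this, take a basis adapted to these spans and reduce $u_i$ modulo $w_1,\dots,w_{i-1}$. Then use $\|u_i^*\|\le\prod_{j\ne i}\|u_j\|/\det\Gamma$ and (F1).

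(F3) $\hgt W^\perp=\hgt W$.

(F4) Let $W^0:=\{w\in W:w|_{\cA}=0\}$. Then
\begin{align*}
\dim W&=\dim W^0+\dim W|_{\cA},\\
\hgt W&\ge\hgt W^0\cdot\hgt W|_{\cA}.
\end{align*}
Indeed, $\hgt W/\hgt W^0$ is the covolume of the projection of $W_\Z$ orthogonally to $W^0$. Restriction maps this lattice injectively, without increasing lengths, onto a sublattice of $(W|_{\cA})_\Z$ of full rank.

\textbf{Chains.} Let $\cI_t$ index the inputs received up to and including step $t$ of a block, and let $T$ be its last step. A \emph{chain} is a family of rational subspaces $W_t\subseteq\R^{\cI_t}$ such that $W_t$ depends only on the weights revealed up to and including step $t$, and
\begin{align}\label{chain}
W_{t'}|_{\cI_t}\subseteq W_t\quad\text{for }t\le t'.
\end{align}
One should think of $W_t$ as the linear forms in the past inputs that the server remembers. Condition (\ref{chain}) says that a forgotten form cannot be recovered.

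Given $\alpha>0$ and $\beta\ge0$, let $\tau_0:=0$ and
\begin{align*}
\tau_{j+1}&:=\tau_j+\alpha+\beta\tau_j\\
\cost W&:=\alpha\dim W+\beta\lg\hgt W\\
\acc_j(\phi,W)&:=-\lg\dist\big(\phi,W[\eps^{-\tau_j}]\big).
\end{align*}
Thus $\acc_j$ measures how well $\phi$ is approximated by remembered forms with coefficients below $\eps^{-\tau_j}$. The bounds on $\|\phi\|$ and $W[1]=\{0\}$ give
\begin{align}\label{acc trivial}
\acc_0(\phi,W)=o(1),\qquad\acc_j(\phi,W)\ge-o(1).
\end{align}
The next lemma is the core of the argument. It is proved in the Appendix.

\begin{lemma}\label{lem2}
Fix $k\ge0$, $\alpha>0$, $\beta\ge0$, $c>0$ and $\gamma>0$. There are $b_1,\dots,b_k$ with the following property. Let a chain on the block of depth $k$ always satisfy $\dim W_t\le c$ and $\lg\hgt W_t\le c$. Then
\begin{align}\label{key}
\sum_{j=0}^k\acc_j(\phi,W_T)\le\max_t\cost W_t+\gamma
\end{align}
with probability $1-o(1)$ as $\eps\to0$, uniformly over such chains.
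\end{lemma}

\textbf{Proof of Theorem~\ref{thm4}.} We use a block of depth $n-1$, followed by one step with $H=e_n^T$ and zero input. Let $\hat u$ be the output of that step, and let $j_0:=\lceil n/2\rceil$. In each part we construct a chain with $\acc_j(\phi,W_T)\ge1-o(1)$ for $j_0\le j\le n-1$. By (\ref{acc trivial}) and (\ref{key}), some outcome of the weights then satisfies
\begin{align}\label{final}
\lfloor n/2\rfloor\le\max_t\cost W_t+\gamma+o(1).
\end{align}

\textbf{Step 1: integer conversions.} Suppose that $L\le\eps^{-\ell}$ along a sequence $\eps\to0$. Take any $\alpha>\ell/j_0$ and $\gamma>0$, and let $\beta=0$ and $c=m+mn\alpha$.

Let $\mathcal R_t$ be the row space of the integer matrix that maps $v|_{\cI_t}$ to the state after step $t$. Put $W_t:=\mathcal R_t[\eps^{-n\alpha}]$. The spaces $\mathcal R_t$ satisfy (\ref{chain}) by (\ref{integer a}). Restriction preserves integrality and does not increase norms, so $W_t$ is a chain. It has $\dim W_t\le m$, and $\lg\hgt W_t\le mn\alpha$ by (F1).

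The horizon is fixed and the schedule is bounded. Induction on $t$ in (\ref{accuracy}) therefore gives $\mu\lesssim\|v\|$ and $\hat u=\phi^Tv+O(\eps\|v\|)$. On the other hand, $L\hat u=w^Tv$ for an integer vector $w\in\mathcal R_T$. Hence $\|w/L-\phi\|\lesssim\eps$ and $\|w\|\lesssim L$. For small $\eps$ we have $\|w\|<\eps^{-j_0\alpha}$, and $\tau_j=j\alpha$. It follows that $\acc_j\ge1-o(1)$ for $j\ge j_0$.

Now (\ref{final}) gives $\lfloor n/2\rfloor\le\alpha m+\gamma$. Letting $\gamma\to0$ and $\alpha\to\ell/j_0$ yields $m\ell\ge j_0\lfloor n/2\rfloor=\lfloor n^2/4\rfloor$. This proves 1).

\textbf{Step 2: modular conversions.} Suppose that $q^m\le\eps^{-\ell}$ along a sequence $\eps\to0$, with $\ell<c_n$. Take $\alpha=\beta=n^{4/n}-1$, $c=\ell+1$ and $0<\gamma<\alpha(c_n-\ell)$. Since $\alpha\ge(4\ln n)/n$, we have $\ell<n^2/(8\ln n)<n^2-1$.

By induction on $t$, there is $Y\gtrsim1/\eps$ such that every integer input with $\|v\|\le NY$ keeps $\mu\le1/\eps$ and gives $\hat u=\phi^Tv+O(1)$. Let $\mathcal K_t\subseteq\Z^{\cI_t}$ be the lattice of inputs that give the zero state after step $t$. Its index is at most $q^m$. Such kernel lattices are also used in the theory of linear sketches \cite{li}. Let $\mathcal S_t$ be the span of the vectors of $\mathcal K_t$ with norm at most $Y$, and put $W_t:=\mathcal S_t^\perp$. A vector of $\mathcal K_t$ extended by zeros lies in $\mathcal K_{t'}$, so $W_t$ is a chain.

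Let $\lambda_i$ be the minima of $\mathcal K_t$ and $s:=\dim\mathcal S_t$. By (F3) and (F1), $\hgt W_t=\hgt\mathcal S_t\le\lambda_1\cdots\lambda_s$. Also $\lambda_i>Y$ for $i>s$. Hence $Y^{\dim W_t}\hgt W_t\lesssim q^m$, which gives
\begin{align}\label{budget}
\dim W_t+\lg\hgt W_t\le\ell+o(1).
\end{align}

Let $v\in\mathcal K_T$ with $0<\|v\|\le NY$. Some integer multiple of $v$ has norm in $[NY/2,NY]$, and it gives the same output as the zero input. Hence $|\phi^Tv|\lesssim\eps\|v\|$. Apply this to the basis $u_i$ of $\mathcal K_T\cap\mathcal S_T$ given by (F2). The projection of $\phi$ onto $\mathcal S_T$ is $\sum_i(\phi^Tu_i)u_i^*$, so $\dist(\phi,W_T)\lesssim\eps$.

By (F1) and (\ref{budget}), all minima of $(W_T)_\Z$ are at most $\eps^{-\ell-o(1)}$. For $j\ge j_0$ we have $\tau_j=n^{4j/n}-1\ge n^2-1>\ell$. Thus $W_T[\eps^{-\tau_j}]=W_T$ and $\acc_j\ge1-o(1)$. Now (\ref{final}) and (\ref{budget}) give $\alpha c_n\le\alpha\ell+\gamma$, contrary to the choice of $\gamma$. This proves 2). \qedp

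\begin{remark}
Theorems~\ref{thm3} and \ref{thm4} are worst-case statements about schedules revealed online. They do not exclude smaller designs for a controller that is known in advance. The blocks in Lemma~\ref{lem2} come from Ramsey's theorem and are very long, so Theorem~\ref{thm4} gives no numerical bound at a practical value of $\eps$.
\end{remark}

\begin{table}[t]
\caption{Overheads per step ($n_p$ is the order of the process)}\label{tab1}
\centering
\begin{tabular}{p{2.3cm}||p{1.5cm}|p{1.8cm}|p{1.3cm}}
\hline
&state re-encryption&main result of \cite{feng}&this paper\\
\hline
Controller&time-varying&time-invariant, rational&time-varying\\
\hline
Ciphertexts to actuator&$n+n_u$&$n_p+n+n_u$&$n_u$\\
\hline
Ciphertexts from actuator&$n$&$0$&$0$\\
\hline
Sensor decrypts&no&yes&no\\
\hline
Actuator uses a model&no&yes&no\\
\hline
\end{tabular}
\end{table}

\textbf{Discussion on communication and memory overheads:} Table~\ref{tab1} compares three schemes. Ours transmits as many ciphertexts as a static controller would, and its overhead lies in their length and in the memory of the server. If the actuator rounds and re-encrypts the state at every step, the accuracy in Definition~\ref{def2} is met with states and matrices stored as integers of size $O(1/\eps)$. This takes $n$ ciphertexts with $q=O(\eps^{-2})$, or $(2n+o(1))\log_2(1/\eps)$ bits. By (\ref{upper}) and Theorem~\ref{thm4}, giving up re-encryption multiplies this memory, in the limit $\eps\to0$, by $\Theta(n)$ for integer conversions. For modular conversions the factor lies between $\Omega(n/\log n)$ and $O(n)$.

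\section{Numerical example}

Consider $x(t+1)=f(t)x(t)+y(t)$. To keep the digits readable we take $P=10$, so $\sigma(t)\in[0.01,0.1)$ and $\sigma(0)=0.01$. Table~\ref{tab2} lists five steps of (\ref{design a}), where a superscript $+$ refers to time $t+1$.

The scale zooms out at $t=1$ and again at $t=3$. On the second occasion the digit $150$ is discarded, and by then it represents only $0.126$. At $t=4$ the dynamics expand, and the two digits are merged without loss. The rest of $\delta_x$ comes from rounding the input gain $1/\sigma^+$.

\begin{table}[t]
\caption{Five steps of the scalar conversion with $P=10$}\label{tab2}
\centering
\setlength{\tabcolsep}{3.5pt}
\begin{tabular}{c|cc|cc|c|cc}
\hline
$t$&$f$&$y$&$k$&$\sigma^+$&$(a^+,b^+)$&$\hat x^+$&$\delta_x$\\
\hline
0&2&3&0&0.02&$(150,0)$&3&0\\
1&0.35&1&$-1$&0.07&$(14,150)$&2.03&$-0.02$\\
2&0.6&$-2$&0&0.042&$(-34,150)$&$-0.798$&$-0.016$\\
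3&0.2&1&$-1$&0.084&$(12,-34)$&0.7224&$-0.118$\\
4&2.5&$-1$&1&0.021&$(38,0)$&0.798&$-0.008$\\
\hline
\end{tabular}
\end{table}

For realistic sizes, take the dimensions $n=4$, $n_y=2$ and $n_u=1$ of the batch reactor controller in \cite{murguia}. With $P=2^{24}$, Theorem~\ref{thm1} gives accuracy $10^{-6}$ with eight ciphertexts and $L=2^{216}$, for every schedule of these dimensions. This scale is far below a $2048$-bit Paillier modulus.

\section{Conclusions}

A linear controller whose matrices are revealed online in plaintext can be converted into an integer system of twice its order, to any accuracy. In a uniformly exponentially stable loop with known bounds, it then runs under additive HE for unlimited time without re-encryption. Among integer conversions, the doubled order is necessary at high accuracy, and memory quadratic in the order is necessary in the limit $\eps\to0$.

It remains open whether the factor $\log n$ can be removed from the bound for modular conversions. It would also be useful to know how much randomization or a finite preview of the schedule can save, and how to treat schedules that must stay secret.

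\appendix

We first show that, if the server absorbs a sub-block into its memory without gaining dimension or much height, then only a short list of weights can be approximated well.

\begin{lemma}\label{lem3}
Let $\cA,\cB$ be disjoint sets with at most $N$ indices in total, and let $V\subseteq\R^{\cA\cup\cB}$ be rational. Put $\Lambda:=V|_{\cA}$ and $U:=\{u\in\R^{\cB}:(0,u)\in V\}$, and let $\lambda_1,\dots,\lambda_r$ be the minima of $\Lambda_\Z$. Fix $\phi_{\cA}\in\R^{\cA}$, $\phi_{\cB}\in\R^{\cB}$, $E\ge1$ and $X'\ge X\ge1$. There is a nonempty set $\Theta\subset\R$ with
\begin{align}\label{list size}
|\Theta|\lesssim E^{r+1}\prod_{i:\,X\le\lambda_i<X'}\frac{\lambda_i}X
\end{align}
and the following property. For every $\theta\in\R$ and every rational $W\subseteq V$ with
\begin{align}\label{admissible}
W|_{\cA}=\Lambda,\quad\dim W=r,\quad\hgt W\le E\hgt\Lambda,
\end{align}
the distance from $(\phi_{\cA},\theta\phi_{\cB})$ to $W[X']$ is
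\begin{align}\label{list distance}
\gtrsim E^{-1}\dist(\theta,\Theta)\,\dist(\phi_{\cB},U[X]).
\end{align}
\end{lemma}

\textbf{Proof.} We may assume that $\Delta:=\dist(\phi_{\cB},U[X])>0$ and that some $W$ satisfies (\ref{admissible}). Otherwise take $\Theta=\{0\}$.

\textbf{Step 1.} We find a nonzero $\eta\in\R^{\cB}$ with
\begin{align}\label{eta}
\eta^TU_\Z\subseteq\Z,\quad\|\eta\|\lesssim1/X,\quad|\eta^T\phi_{\cB}|\gtrsim\Delta\|\eta\|.
\end{align}
Take the basis $u_i$ of $U_\Z$ from (F2), and write
\begin{align*}
\phi_{\cB}=\phi^\perp+\sum_i(\phi_{\cB}^Tu_i^*)u_i,\qquad\phi^\perp\perp U.
\end{align*}
The $u_i$ whose minima are below $X$ span $U[X]$. Hence one of the other terms has norm at least $\Delta/(N+1)$. If it is $\phi^\perp$, let $\eta:=\phi^\perp/(X\|\phi^\perp\|)$. If it is the $i$th term of the sum, let $\eta:=u_i^*$ and use (F2). In both cases (\ref{eta}) holds.

\textbf{Step 2.} A space $W$ satisfying (\ref{admissible}) is the graph of a linear map $\Psi:\Lambda\to\R^{\cB}$. Let $\nu$ be the index of $W_\Z|_{\cA}$ in $\Lambda_\Z$. Then
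\begin{align*}
\hgt W=\nu\,\det(I+\Psi^*\Psi)^{1/2}\hgt\Lambda,
\end{align*}
so $\nu\le E$ and $\nu\|\Psi\|\le E$.

Fix independent vectors $w_i\in\Lambda_\Z$ of norms $\lambda_i$. The vector $(\nu w_i,\nu\Psi w_i)$ lies in $V_\Z$. As $W$ varies with $\nu$ fixed, $\nu\Psi w_i$ therefore stays in one coset of $U_\Z$. By (\ref{eta}), the number $\nu\eta^T\Psi w_i$ stays in one coset of $\Z$ and has absolute value $\lesssim E\lambda_i/X$. So it takes $\lesssim E\max\{1,\lambda_i/X\}$ values.

Let $\pi$ be the orthogonal projection of $\phi_{\cA}$ onto $\Lambda[X']$. It is a fixed combination of the $w_i$ with $\lambda_i<X'$. Define
\begin{align*}
\Theta:=\big\{\eta^T\Psi\pi/\eta^T\phi_{\cB}:\ W\text{ satisfies (\ref{admissible})}\big\}.
\end{align*}
There are at most $E$ values of $\nu$, so (\ref{list size}) holds.

\textbf{Step 3.} Let $(w,\Psi w)\in W[X']$ be at distance $\Delta'$ from $(\phi_{\cA},\theta\phi_{\cB})$. Then $w\in\Lambda[X']$, so $\|w-\pi\|\le\Delta'$. Hence $\|\theta\phi_{\cB}-\Psi\pi\|\le2E\Delta'$. Multiplying by $\eta^T$ and using (\ref{eta}) gives $\Delta\dist(\theta,\Theta)\lesssim E\Delta'$, which is (\ref{list distance}). \qedp

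\textbf{Proof of Lemma~\ref{lem2}.} We use induction on $k$. For $k=0$ the left side of (\ref{key}) is zero. Let $k\ge1$, and take $b_1,\dots,b_{k-1}$ from the statement for depth $k-1$ with $\gamma/3$ in place of $\gamma$. Put
\begin{align*}
\gamma':=\frac{\gamma}{3k(c+3)},\qquad E:=\eps^{-\gamma'}.
\end{align*}
By Ramsey's theorem, choose $b_k$ so that every coloring of the pairs of rounds with at most $(c+1)(c/\gamma'+1)$ colors has four rounds whose pairs all share one color. Let $t_i$ be the last step of round $i$, and let $\cA_i:=\cI_{t_i}$.

\textbf{Step 1: likely events.} Fix two rounds $i<i'$. Let $\cA:=\cA_i$ and $\phi_{\cA}:=\phi|_{\cA}$. Let $\cB$ index the inputs of round $i'$, and let $\phi_{\cB}:=\phi_{i'}$. For each step $t$ of the sub-block in round $i'$, put
\begin{align*}
V_t:=W_t|_{\cA\cup(\cB\cap\cI_t)},\qquad U_t:=\{u:(0,u)\in V_t\}.
\end{align*}
Write $V$ and $U$ for these spaces at the last such step, $t_{i'}-1$.

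Conditionally on the weights of the earlier rounds, $U_t$ is a chain on the sub-block, by (\ref{chain}). By (F4), it obeys the same bounds $c$. So, with probability $1-o(1)$,
\begin{align}\label{child}
\sum_{j=0}^{k-1}\acc_j(\phi_{\cB},U)\le\max_t\cost U_t+\gamma/3.
\end{align}

For $0\le j<k$, let $\Theta_j$ be the set given by Lemma~\ref{lem3} with $X=\eps^{-\tau_j}$ and $X'=\eps^{-\tau_{j+1}}$. It is determined before $\theta_{i'}$ is drawn. Its size is polynomial in $1/\eps$, while the grid of weights is exponentially fine. So, with probability $1-O(\eps^{\gamma'})$,
\begin{align}\label{generic}
\dist(\theta_{i'},\Theta_j)\ge\eps^{\gamma'}/|\Theta_j|.
\end{align}
The number of triples $(i,i',j)$ does not depend on $\eps$. Hence, with probability $1-o(1)$, (\ref{child}) and (\ref{generic}) hold for all of them. Fix such an outcome.

\textbf{Step 2: a round that is absorbed.} Color each pair $i<i'$ by the dimension of the space $W_{t_{i'}}|_{\cA_i}$ and by the integer part of $(\lg\hgt W_{t_{i'}}|_{\cA_i})/\gamma'$. By (F4), the number of colors is within the bound above. Let $i_1<i_2<i_3<i_4$ be four rounds whose pairs share one color, with dimension $r$. We use the notation of Step 1 for $(i,i')=(i_1,i_3)$.

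By (\ref{chain}), the spaces $W_t|_{\cA}$ decrease with $t$. They have dimension $r$ at both $t_{i_2}$ and $t_{i_4}$, so they equal one space $\Lambda$ between these times. This interval contains round $i_3$. Hence $V|_{\cA}=\Lambda$, and (F4) gives
\begin{align}\label{split}
\cost U_t+\cost\Lambda\le\cost V_t\le\cost W_t
\end{align}
at every step of the sub-block.

Let $W:=W_{t_{i_4}}|_{\cA\cup\cB}$. Then $W\subseteq V$ by (\ref{chain}), and $W|_{\cA}=\Lambda$. Moreover, $W$ is a restriction of $W_{t_{i_4}}|_{\cA_{i_3}}$, which has the same color as $\Lambda$. By (F4), $\dim W=r$ and $\hgt W\le E\hgt\Lambda$. Thus $W$ satisfies (\ref{admissible}).

\textbf{Step 3: summation over the scales.} Restriction to $\cA\cup\cB$ maps $\phi$ to $(\phi_{\cA},\theta_{i_3}\phi_{\cB})$ and maps $W_T[X']$ into $W[X']$. So (\ref{list distance}) also bounds $\dist(\phi,W_T[X'])$ from below. Let $\ell_s:=\lg\lambda_s\ge0$, where $\lambda_1,\dots,\lambda_r$ are the minima of $\Lambda_\Z$. By (\ref{list size}), (\ref{list distance}) and (\ref{generic}),
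\begin{align*}
\acc_{j+1}(\phi,W_T)\le{}&\acc_j(\phi_{\cB},U)+(c+3)\gamma'+o(1)\\
&+\sum_{s:\,\tau_j\le\ell_s<\tau_{j+1}}(\ell_s-\tau_j).
\end{align*}
Each $s$ occurs for at most one $j$, and then $\ell_s-\tau_j\le\alpha+\beta\tau_j\le\alpha+\beta\ell_s$. By (F1), these terms add up to at most $\cost\Lambda+o(1)$. Summing over $0\le j<k$ and using (\ref{acc trivial}), (\ref{child}) and (\ref{split}), we obtain
\begin{align*}
\sum_{j=0}^k\acc_j(\phi,W_T)\le\max_t\cost W_t+\frac{2\gamma}3+o(1).
\end{align*}
All error terms are uniform over the chains, so (\ref{key}) follows for small $\eps$. \qedp

\begin{thebibliography}{99}

\bibitem{kogiso}
K.~Kogiso and T.~Fujita, ``Cyber-security enhancement of networked control systems using homomorphic encryption,'' in \emph{IEEE Conference on Decision and Control}, 2015, pp. 6836--6843.

\bibitem{survey}
N.~Schl\"uter, P.~Binfet, and M.~Schulze Darup, ``A brief survey on encrypted control: From the first to the second generation and beyond,'' \emph{Annual Reviews in Control}, p. 100913, 2023.

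\bibitem{schlor}
S.~Schlor and F.~Allg\"ower, ``Comparison and performance analysis of dynamic encrypted control approaches,'' \emph{arXiv:2510.17333}, 2025.

\bibitem{cheon}
J.~H. Cheon, K.~Han, H.~Kim, J.~Kim, and H.~Shim, ``Need for controllers having integer coefficients in homomorphically encrypted dynamic system,'' in \emph{IEEE Conference on Decision and Control}, 2018, pp. 5020--5025.

\bibitem{kimtac}
J.~Kim, H.~Shim, and K.~Han, ``Dynamic controller that operates over homomorphically encrypted data for infinite time horizon,'' \emph{IEEE Transactions on Automatic Control}, vol.~68, no.~2, pp. 660--672, 2023.

\bibitem{kim2016}
J.~Kim, C.~Lee, H.~Shim, J.~H. Cheon, A.~Kim, M.~Kim, and Y.~Song, ``Encrypting controller using fully homomorphic encryption for security of cyber-physical systems,'' \emph{IFAC-PapersOnLine}, vol.~49, no.~22, pp. 175--180, 2016.

\bibitem{jung}
S.~Jung \emph{et al.}, ``Computationally efficient nonlinear encrypted dynamic control with fully homomorphic encryption,'' \emph{arXiv:2612.06742}, 2026.

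\bibitem{murguia}
C.~Murguia, F.~Farokhi, and I.~Shames, ``Secure and private implementation of dynamic controllers using semihomomorphic encryption,'' \emph{IEEE Transactions on Automatic Control}, vol.~65, no.~9, pp. 3950--3957, 2020.

\bibitem{fir}
N.~Schl\"uter, M.~Neuhaus, and M.~Schulze Darup, ``Encrypted dynamic control with unlimited operating time via FIR filters,'' in \emph{European Control Conference}, 2021, pp. 952--957.

\bibitem{kim2021}
J.~Kim, H.~Shim, H.~Sandberg, and K.~H. Johansson, ``Method for running dynamic systems over encrypted data for infinite time horizon without bootstrapping and re-encryption,'' in \emph{IEEE Conference on Decision and Control}, 2021, pp. 5614--5619.

\bibitem{tavazoei}
M.~S. Tavazoei, ``Nonminimality of the realizations and possessing state matrices with integer elements in linear discrete-time controllers,'' \emph{IEEE Transactions on Automatic Control}, vol.~68, no.~6, pp. 3698--3703, 2023.

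\bibitem{lee}
J.~Lee, D.~Lee, and J.~Kim, ``Stabilization by controllers having integer coefficients,'' \emph{arXiv:2505.00481}, 2025.

\bibitem{feng}
S.~Feng, Q.~Ma, J.~Kim, and S.~Xu, ``Asymptotic stabilization under homomorphic encryption: A re-encryption free method,'' \emph{arXiv:2504.09248}, 2025.

\bibitem{kimcdc}
J.~Kim, M.~Schulze Darup, H.~Sandberg, and K.~H. Johansson, ``Asymptotic stabilization over encrypted data with limited controller capacity and time-varying quantizer,'' in \emph{IEEE Conference on Decision and Control}, 2022, pp. 7762--7767.

\bibitem{brockett}
R.~W. Brockett and D.~Liberzon, ``Quantized feedback stabilization of linear systems,'' \emph{IEEE Transactions on Automatic Control}, vol.~45, no.~7, pp. 1279--1289, 2000.

\bibitem{perron}
O.~Perron, ``\"Uber eine Matrixtransformation,'' \emph{Mathematische Zeitschrift}, vol.~32, pp. 465--473, 1930.

\bibitem{dieci}
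L.~Dieci and E.~S. Van Vleck, ``Computation of a few Lyapunov exponents for continuous and discrete dynamical systems,'' \emph{Applied Numerical Mathematics}, vol.~17, no.~3, pp. 275--291, 1995.

\bibitem{paillier}
P.~Paillier, ``Public-key cryptosystems based on composite degree residuosity classes,'' in \emph{EUROCRYPT}, 1999, pp. 223--238.

\bibitem{cassels}
J.~W.~S. Cassels, \emph{An Introduction to the Geometry of Numbers}. Springer, 1959.

\bibitem{schmidt}
W.~M. Schmidt, ``On heights of algebraic subspaces and diophantine approximations,'' \emph{Annals of Mathematics}, vol.~85, no.~3, pp. 430--472, 1967.

\bibitem{li}
Y.~Li, H.~L. Nguyen, and D.~P. Woodruff, ``Turnstile streaming algorithms might as well be linear sketches,'' in \emph{ACM Symposium on Theory of Computing}, 2014, pp. 174--183.

\end{thebibliography}

\end{document}
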